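# The Exact Cost of Coherence-Based Sparsification in Learning Transfer Operators from Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel estimator of the Perron–Frobenius operator can be compressed by discarding each observed transition that is coherent with one already stored. With $k$ stored transitions in dimension $n$, the known guarantee for this estimator has an error floor of order $k^{-1/(2n)}$. We show that the floor of the same estimator is exponentially small for analytic translation-invariant kernels, whenever the process is $\beta$-mixing, bounded, and has transition densities. For the Gaussian kernel and densities bounded above and below on a cube, we determine the worst-case floor, including the constant in the exponent:
$$\exp\Big(-(c_n+o(1))\,k^{1/(2n)}\log k\Big),\qquad c_n=\frac{((2n)!)^{1/(2n)}}{4n}.$$
Hence $O((\log m/\log\log m)^{2n})$ out of $m$ transitions preserve the accuracy of the full dataset, and the resulting description length is optimal among all estimators up to a constant. We also determine the minimax sampling error jointly in the sample size, the regularization parameter and the mixing coefficients.

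## 1. Introduction

The Koopman and Perron–Frobenius (PF) operators describe a nonlinear stochastic system through linear maps on observables and distributions. Embedding them in a reproducing kernel Hilbert space (RKHS) yields estimators that require no hand-picked basis. Such an estimator contains one term per observed transition, so long trajectories must be compressed.

One of the cheapest ways to do so is the coherence rule of Richard et al. (2009), which keeps a sample only if its normalized kernel value with every stored sample is at most $\gamma$. Hou et al. (2023, Theorem 4) analyzed the resulting PF estimator for non-stationary $\beta$-mixing data. With $m$ transitions and regularization $\varepsilon$, their bound has order $\varepsilon^{-2}(m^{-1/2}+\sqrt{1-\gamma^2})$. The second term persists as data accumulate. Reducing it to $m^{-1/2}$ requires $1-\gamma\lesssim1/m$, where their bound $(1-\gamma)^{-n}$ on the dictionary size no longer certifies any compression. Their analysis, like that of Honeine (2015), compares a discarded sample with a single stored neighbor.

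Stronger approximation guarantees are available for other dictionaries. For i.i.d. data, uniform Nyström sampling learns Koopman operators from polynomially many centers (Meanti et al., 2023). Leverage-score sampling compresses mean embeddings to the effective dimension times a logarithm (Chatalic et al., 2023). Greedy and determinantal designs approach the best subspaces, but select their points using residuals or determinants over the whole domain (Santin & Haasdonk, 2017; Belhadji et al., 2020; Neumayer et al., 2026). For the Gaussian kernel, exponential rates are also known for points that fill a regular domain (Wendland, 2005), and for univariate or tensor-product designs (Karvonen & Oates, 2026). A trajectory need not fill such a domain, and fill-distance estimates do not identify the optimal constant in the exponent.

On the statistical side, Li et al. (2022) obtain optimal i.i.d. rates under source conditions. Hou et al. (2024) and Kachaiev et al. (2026) treat uniformly geometrically ergodic chains under regularity conditions on the operator. Mirzaei et al. (2025) give empirical risk bounds under $\beta$-mixing. We work in the setting of Hou et al. (2023), where the target is the regularized operator, no source condition holds, and mixing may be arbitrarily slow.

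We make three contributions. (a) We find the minimax sampling error for every sequence of mixing coefficients. (b) We show that coherence sparsification has exponentially small error for analytic kernels, with no regularity assumed of the densities or their support. (c) For the Gaussian kernel, we find the exact exponent of the error floor and the optimal description length.

Section 2 fixes notation. Section 3 introduces the estimator and settles its sampling error. Section 4 treats analytic kernels, and Section 5 contains the exact results for the Gaussian kernel. Proofs are in the appendices.

## 2. RKHS and Embedded Transfer Operators

Let $\kappa$ be a positive semi-definite kernel on $\mathbb R^n$, with RKHS $\mathcal H$ and feature map $\phi(x)=\kappa(x,\cdot)$. The *Gaussian kernel* is $\exp(-|x-y|^2/2)$. We write $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. The letters $c,K$ denote positive constants that may change from line to line.

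Let $\{X_t\}_{t\ge0}$ be a time-homogeneous Markov chain on a Borel set $\mathbb X\subseteq\mathbb R^n$. It has transition kernel $P$, natural filtration $\{\mathcal F_t\}$, stationary distribution $\Pi$ and an arbitrary initial law. Set $\beta(0)=1$ and
$$\beta(k):=\sup_t\mathbb E\,\|P^k(X_t,\cdot)-\Pi\|_{TV},\qquad k\ge1,$$
where total variation is the supremum over events. This sequence is nonincreasing. The following assumption is in force throughout.

**Assumption 1.** *The kernel is continuous with $\kappa(x,x)\le1$, and $\beta(k)\to0$.*

For a transition $z=(x,x^+)\in\mathbb R^{2n}$, define
$$\psi_0(z):=\phi(x)\otimes\phi(x),\qquad \psi_1(z):=\phi(x^+)\otimes\phi(x).$$
Let $\rho$ be the stationary law of a transition. The covariance and cross-covariance operators are $C_i:=\int\psi_i\,{\rm d}\rho$ for $i=0,1$. For $\varepsilon\in(0,1]$, the regularized PF operator is
$$\mathcal P_\varepsilon:=C_1(C_0+\varepsilon\,{\rm id})^{-1}.\tag{1}$$
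Its adjoint is the regularized Koopman operator, so all results apply to that operator as well.

## 3. Sparse PF Operator Learning from Trajectories

Fix a spacing $s\ge2$; the choice $s=2$ is always allowed. The data are $Z_j:=(X_{js},X_{js+1})$ for $j=1,\dots,m$, and we write $\mathcal G_j:=\mathcal F_{js+1}$. Let $\kappa_\otimes(z,z'):=\langle\psi_1(z),\psi_1(z')\rangle_{\rm HS}$ be the product kernel. The dictionary $\mathcal D_\gamma$ is built in one pass, retaining $Z_j$ if and only if
$$|\kappa_\otimes(Z_j,z)|\le\gamma\sqrt{\kappa_\otimes(Z_j,Z_j)\,\kappa_\otimes(z,z)}\quad\text{for every previously retained }z.\tag{2}$$
Hou et al. (2023) display a componentwise version of this rule, but their proof uses the product form (2). Remark 1 covers the componentwise version.

Let $\widetilde C_i:=\frac1m\sum_j\psi_i(Z_j)$, and let $\widehat C_i$ be its Hilbert–Schmidt projection onto $V_i:={\rm span}\,\psi_i(\mathcal D_\gamma)$. Substituting these into (1) gives the full estimator $\widetilde{\mathcal P}_\varepsilon$ and the sparse estimator $\widehat{\mathcal P}_\varepsilon$. The *sparsification error* is
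$$\eta:=\max_{i=0,1}\|\widehat C_i-\widetilde C_i\|_{\rm HS}.$$

Put $\ell:=\log(8/\delta)$. When $\widehat C_0\succeq0$ and $m\beta(s)$ is small relative to $\delta$, the bound of Hou et al. (2023) reads
$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le O(\varepsilon^{-2})\Big[\sqrt{\ell/m}+\big(1-|\mathcal D_\gamma|/m\big)\sqrt{1-\gamma^2}\Big]\tag{3}$$
with probability at least $1-\delta$. We first sharpen the sampling term. For a nonincreasing sequence $b\ge0$ with $b(0)=1$, let $S_q:=\sum_{k=0}^{q-1}\min\{\varepsilon,b(k)\}$ and
$$\Psi(m,\varepsilon,b;\delta):=\min\left\{\varepsilon^{-1/2},\ \varepsilon^{-3/2}\min_{q\ge1}\Big[\sqrt{\frac{\ell S_q}{m}}+\frac{q\ell}{m}+\frac{b(q)}{\delta}\Big]\right\}.\tag{4}$$
The next result is proven in Appendix A.

**Theorem 1.** *Suppose $\beta(ks-1)\le b(k)$ for all $k\ge1$, as holds for $b=\beta$. For an absolute constant $K$, with probability at least $1-\delta$,*
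$$\|\widetilde{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le K\,\Psi(m,\varepsilon,b;\delta).$$
*If $\eta\le\varepsilon/2$ or $\widehat C_0\succeq0$, then*
$$\|\widehat{\mathcal P}_\varepsilon-\widetilde{\mathcal P}_\varepsilon\|\le3\,\varepsilon^{-3/2}\eta.\tag{5}$$
*Moreover, $\eta\le(1-|\mathcal D_\gamma|/m)\sqrt{2(1-\gamma^2)}$.*

If $m\beta(s-1)\le\delta$, taking $b(k)=\beta(ks-1)$ and $q=1$ gives $\Psi\le3\varepsilon^{-1}\sqrt{\ell/m}$. Thus both powers of $\varepsilon$ in (3) improve for every bounded kernel.

Wide spacing is also unnecessary. If $\beta(k)\le k^{-a}$, the spacing required by (3) yields $\varepsilon^{-2}T^{-a/(2+2a)}$ from a trajectory of length $T$. With $s=2$ and fixed $\delta$, Theorem 1 yields $\varepsilon^{-1-1/(2a)}T^{-1/2}$ for $a>1$, and $\varepsilon^{-3/2}T^{-a/(1+a)}$ for $a<1$.

The proof combines the coupling of Berbee (1979) with the residual decomposition of Smale & Zhou (2007). Sun & Wu (2010) used that decomposition to derive closely related expectation bounds for scalar regression with mixing data. We next show that (4) cannot be improved, even for the Gaussian kernel. See Appendix B for the proof.

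**Theorem 2.** *Let $\kappa$ be Gaussian. There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $b\ge0$ be nonincreasing with $b(0)=b(1)=1$, let $\varepsilon\le\varepsilon_0$, and let $m\ge1$. For every estimator $\check{\mathcal P}$ based on $X_0,\dots,X_{2m+1}$, some stationary chain in $[-2,2]^n$ with transition densities and $\beta\le b$ satisfies*
$$\mathbb P\big\{\|\check{\mathcal P}-\mathcal P_\varepsilon\|\ge c\,\Psi(m,\varepsilon,b;1/4)\big\}\ge1/3.$$

At fixed confidence, $\Psi$ is therefore the minimax error up to absolute constants. The condition $b(1)=1$ leaves one step of the dynamics unconstrained, and imposing it changes $\Psi$ by at most a factor of two.

## 4. Sparsification Error with Analytic Kernels

We now turn to $\eta$. Our first assumption is the absolute continuity already required by Hou et al. (2023).

**Assumption 2.** *For each $x$, $P(x,\cdot)$ has a Lebesgue density $p(\cdot|x)$.*

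**Assumption 3.** *$\kappa(x,y)=\int e^{{\rm i}\langle\xi,x-y\rangle}\Lambda({\rm d}\xi)$, where $\Lambda$ is a symmetric, absolutely continuous probability measure with $\int e^{a|\xi|}\Lambda({\rm d}\xi)<\infty$ for some $a>0$.*

Gaussian and inverse multiquadric kernels satisfy Assumption 3. The following theorem is proven in Appendices C and D.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, fix $\delta\in(0,1)$, and put $h:=\sqrt{1-\gamma}$. In each case below there are $c,h_0>0$, depending only on the chain, $\kappa$, $s$ and $\delta$, such that the bound holds with probability at least $1-\delta$ whenever $0<h\le h_0$ and $m\ge h^{-2n}$.*

*(a) If $\mathbb X$ is bounded, then $\eta\le\exp(-c/h)$.*

*(b) If $\mathbb X$ is bounded and $\kappa$ is Gaussian, then $\eta\le\exp(-c\log(1/h)/h)$.*

*(c) If $\kappa$ is Gaussian and $\sup_t\mathbb E\,e^{a|X_t|^2}<\infty$ for some $a>0$, then $\eta\le\exp(-c/h)$.*

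The corresponding term in (3) has order $h$. The gain comes from using the whole span of the dictionary. An analytic residual can be much smaller than its maximum only on a set of small volume, and a chain with densities rarely lands in such a set. Most retained transitions are therefore nearly greedy choices, although (2) never computes a residual.

**Corollary 1.** *In the setting of Theorem 3, for all large $m$ there is a $\gamma$ such that, for each $\varepsilon\in[1/m,1]$, with probability at least $1-3\delta$,*
$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le K\,\Psi(m,\varepsilon,\beta;\delta)$$
*with $K$ absolute, while $|\mathcal D_\gamma|$ is $O(\log^{2n}m)$ in case (a), $O((\log m/\log\log m)^{2n})$ in case (b), and $O(\log^{3n}m)$ in case (c).*

Positive semi-definiteness of $\widehat C_0$ is no longer assumed. Case (c) includes the Ornstein–Uhlenbeck process started from a point.

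**Remark 1.** The componentwise rule requires the $x$'s and the $x^+$'s to be separately $\sqrt\gamma$-incoherent. Theorem 3 holds for that rule with $h:=(1-\gamma)^{1/4}$; see Appendix D. On bounded state spaces, both rules thus give the same trade-off between size and accuracy.

## 5. Exact Error Floor for the Gaussian Kernel

For $L\ge2$, let $\mathcal M_L$ be the class of chains on $[0,1]^n$ with $1/L\le p\le L$. Their dictionaries eventually stop growing, and we call the terminal size $k_\infty$. Define
$$\Gamma(k):=c_n\,k^{1/(2n)}\log k,\qquad c_n:=\frac{((2n)!)^{1/(2n)}}{4n}.$$
Our main result is proven in Appendix E.

**Theorem 4.** *Let $\kappa$ be Gaussian. Fix $L\ge2$, $\varepsilon\in(0,1]$ and $\theta,\delta\in(0,1)$. For all $\gamma<1$ sufficiently close to $1$, the following hold.*

*(a) For every chain in $\mathcal M_L$, with probability at least $1-\delta$, simultaneously for all $m\ge(1-\gamma)^{-n}$,*
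$$\eta\le e^{-(1-\theta)\Gamma(|\mathcal D_\gamma|)},\qquad \|\widehat{\mathcal P}_\varepsilon-\widetilde{\mathcal P}_\varepsilon\|\le3\varepsilon^{-3/2}e^{-(1-\theta)\Gamma(|\mathcal D_\gamma|)}.$$

*(b) For some chain in $\mathcal M_2$, which may depend on $\gamma$, with probability at least $1-\delta$,*
$$\lim_{m\to\infty}\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\ge e^{-(1+\theta)\Gamma(k_\infty)}.$$

Since $\widetilde{\mathcal P}_\varepsilon\to\mathcal P_\varepsilon$, the worst-case floor is $e^{-(1+o(1))\Gamma(k_\infty)}$, in place of the order $k_\infty^{-1/(2n)}$ in (3). Appendix E also shows that no $k$-dimensional subspace approximates $\psi_1$ uniformly on the cube to better than $e^{-(1+o(1))\Gamma(k)}$. To leading order in the exponent, no other choice of dictionary can improve on the coherence rule in this sense.

Finally, we compare with estimators of arbitrary form. Let $M(\zeta)$ be the least $M$ for which some estimator with at most $2^M$ possible outputs has error at most $\zeta$, with probability at least $1/2$, on every chain in $\mathcal M_L$. The trajectory may be arbitrarily long. See Appendix F for the proof of the following result.

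**Theorem 5.** *Let $\kappa$ be Gaussian, and fix $n$, $L$ and $\varepsilon$. As $\zeta\to0$,*
$$M(\zeta)\asymp\frac{\log^{2n+1}(1/\zeta)}{(\log\log(1/\zeta))^{2n}}.$$
*This order is attained from $m=O(\zeta^{-2})$ transitions by the coherence dictionary with regularized weights, after rounding.*

## 6. Conclusions

For analytic kernels and systems with transition densities, coherence sparsification costs exponentially less than earlier bounds suggested. For the Gaussian kernel, we identified the exact exponent of that cost, the optimal description length and the minimax sampling error.

Theorems 3–5 are asymptotic in fixed dimension, and their thresholds may be demanding in practice. Deterministic systems and kernels of finite smoothness are covered only by Theorem 1. Finding the error floor in those settings, and for generators of diffusions, is left open.

## References

Apraiz, J., Escauriaza, L., Wang, G., and Zhang, C. Observability inequalities and measurable sets. *J. Eur. Math. Soc.*, 16, 2014.

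Belhadji, A., Bardenet, R., and Chainais, P. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

Berbee, H. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

Chatalic, A., Schreuder, N., De Vito, E., and Rosasco, L. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.

DeVore, R., Petrova, G., and Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

Honeine, P. Approximation errors of online sparsification criteria. *IEEE Trans. Signal Process.*, 63, 2015.

Hou, B., Sanjari, S., Dahlin, N., Bose, S., and Vaidya, U. Sparse learning of dynamical systems in RKHS: An operator-theoretic approach. *ICML*, 2023.

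Hou, B., Sanjari, S., Dahlin, N., Koppel, A., and Bose, S. Nonparametric sparse online learning of the Koopman operator. arXiv:2405.07432, 2024.

Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

Karvonen, T. and Oates, C. J. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

Kühn, T. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity*, 27, 2011.

Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

Meanti, G., Chatalic, A., Kostic, V., Novelli, P., Pontil, M., and Rosasco, L. Estimating Koopman operators with sketching to provably learn large scale dynamical systems. *NeurIPS*, 2023.

Mirzaei, E., Maurer, A., Kostic, V., and Pontil, M. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826, 2025.

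Neumayer, S., Pozharska, K., and Ullrich, T. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

Penrose, M. Random parking, sequential adsorption, and the jamming limit. *Comm. Math. Phys.*, 218, 2001.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Richard, C., Bermudez, J. C. M., and Honeine, P. Online prediction of time series data with kernels. *IEEE Trans. Signal Process.*, 57, 2009.

Santin, G. and Haasdonk, B. Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.*, 10, 2017.

Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26, 2007.

Steinwart, I., Hush, D., and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 52, 2006.

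Sun, H. and Wu, Q. Regularized least square regression with dependent samples. *Adv. Comput. Math.*, 32, 2010.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A. Proof of Theorem 1

Write $C_0=A^*A$ and $C_1=B^*A$, where $Af=f(x)$ and $Bf=f(x^+)$ are contractions from $\mathcal H$ to $L^2(\rho)$. Then $\|\mathcal P_\varepsilon\|\le\|A(A^*A+\varepsilon)^{-1}\|\le1/(2\sqrt\varepsilon)$. The same holds for $\widetilde{\mathcal P}_\varepsilon$, which accounts for the first entry in (4).

Any two operators of the form (1) satisfy
$$(\mathcal P'-\mathcal P)(C_0'+\varepsilon)=(C_1'-C_1)-\mathcal P(C_0'-C_0).\tag{6}$$

• *Sparsification.* The operator $\widehat C_0$ is self-adjoint, and either hypothesis gives $\widehat C_0+\varepsilon\succeq\varepsilon/2$. Hence (6) implies (5).

If $Z_j$ is discarded, then $\psi_1(Z_j)$ has absolute cosine above $\gamma$ with some retained feature. So does each tensor factor, and $\psi_0(Z_j)$ therefore has cosine above $\gamma^2$ with a retained feature. Thus ${\rm dist}(\psi_i(Z_j),V_i)^2\le1-\gamma^4\le2(1-\gamma^2)$. The bound on $\eta$ follows from
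$$\|\widehat C_i-\widetilde C_i\|_{\rm HS}\le\frac1m\sum_{j}{\rm dist}(\psi_i(Z_j),V_i).\tag{7}$$

• *Reduction to a sum.* Let $\xi_0(z):=(\phi(x^+)-\mathcal P_\varepsilon\phi(x))\otimes\phi(x)$ and $\xi:=\xi_0-\int\xi_0\,{\rm d}\rho$. By (6),
$$\|\widetilde{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le\frac1{m\varepsilon}\Big\|\sum_j\xi(Z_j)\Big\|_{\rm HS}.\tag{8}$$
We have $\|\xi\|_{\rm HS}\le H:=3/\sqrt\varepsilon$. The operator $\mathcal P_\varepsilon$ minimizes $\int\|\phi(x^+)-U\phi(x)\|^2{\rm d}\rho+\varepsilon\|U\|_{\rm HS}^2$. Comparing with $U=0$ gives $\int\|\xi\|_{\rm HS}^2\,{\rm d}\rho\le1$.

The law of $X_t$ converges to $\Pi$ in total variation, so the coefficients of the stationary chain are at most $\beta$. For that chain,
$$|\mathbb E\langle\xi(Z_1),\xi(Z_{1+k})\rangle|\le\min\{1,2H^2b(k)\}\le18\min\{\varepsilon,b(k)\}/\varepsilon.$$
A stationary sum of $q$ consecutive terms thus has second moment at most $36qS_q/\varepsilon$.

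• *Coupling.* Let $q$ attain the minimum in (4), and split the data into blocks of length $q$. The first block and the incomplete last block contribute at most $2qH$.

For $i\ge2$, the conditional law of block $i$ given $\mathcal G_{(i-2)q}$ is within expected total variation $b(q)$ of the stationary block law. Conditional maximal coupling, with fresh randomness for each block, gives a stationary copy independent of $\mathcal G_{(i-2)q}$ and of the earlier randomness. The copy differs from the block with probability at most $b(q)$. Copies whose indices have the same parity are independent. By Markov's inequality, replacing all blocks by their copies changes the sum by at most $4Hmb(q)/\delta$, with probability at least $1-\delta/2$.

Pinelis (1994, Theorem 3.4) implies the following. Independent centered vectors in a Hilbert space, with norms at most $a$ and total second moment at most $v$, have a sum of norm at most $\sqrt{2v\ell}+2a\ell/3$, with probability at least $1-2e^{-\ell}$. Apply this to each parity with $a=qH$ and $v=36mS_q/\varepsilon$, and substitute in (8). ∎

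## B. Proof of Theorem 2

We construct two chains that differ in the mass of a rare state. We then show that $\mathcal P_\varepsilon$ amplifies this difference by $\varepsilon^{-3/2}$.

• *Parameters.* Let $\bar b:=\min\{\varepsilon,b\}$. If $m\varepsilon<1$, set $q=\tau=1$. Otherwise let $q$ be the largest integer with $q^2\le mS_q$, and set $\tau:=(mS_q)^{-1/2}$. In both cases $q\le m$, $\tau q\le1$ and $\tau^2S_q\le1/m$. Moreover,
$$\tau S_q\ge c\,\varepsilon^{3/2}\Psi(m,\varepsilon,b;1/4).\tag{9}$$
In the first case, this holds because $\tau S_q=\varepsilon$. In the second, $\tau S_q=\sqrt{S_q/m}\ge q/m$, and maximality of $q$ gives
$$\bar b(q)\le S_{q+1}/(q+1)<(q+1)/m\le2\tau S_q.$$
If $\bar b(q)=\varepsilon$, use the first entry of (4). If not, all three terms in its second entry are $O(\tau S_q)$.

• *Hidden chains.* Put $a_l:=\bar b(l-1)-\bar b(l)$ for $1\le l<q$, and $a_q:=\bar b(q-1)$. Then $\sum_{l>k}a_l=\bar b(k)$ for $k<q$, and $\sum_l la_l=S_q$. Let $\{N_t\}_{t\in\mathbb Z}$ be i.i.d. on $\{0,\dots,q\}$ under either of the laws
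$$\mathbb P(N=l)=\frac{a_l}{20l},\qquad\mathbb P'(N=l)=(1-\tau l)\frac{a_l}{20l},\qquad1\le l\le q.$$
Define $A_t:=\max_{j\ge0}(N_{t-j}-j)=\max\{A_{t-1}-1,N_t\}$. With independent uniform signs $Y_t$, the process $W_t:=(A_t,Y_t,Y_{t+1})$ is a stationary Markov chain.

Two copies that share all future innovations agree at time $k\ge2$ if both start with $A_0\le k$. Under either law, therefore,
$$\beta(k)\le2\mathbb P(A_0>k)\le2\mathbb E(N-k)_+\le b(k)\qquad(k\ge2),$$
and $\beta(k)=0$ for $k\ge\max\{q,2\}$.

Let $\pi:=\mathbb P(A_0>0)=1-\prod_{j\ge0}(1-\mathbb P(N>j))$, and define $\pi'$ likewise. Then $\pi'\le\pi\le\mathbb EN=\varepsilon/20$. Expanding the product gives
$$\pi-\pi'\ge(1-\mathbb EN)(\mathbb EN-\mathbb E'N)\ge\tau S_q/40.\tag{10}$$
The $\chi^2$-divergence of the second law of $N$ from the first is
$$\frac{\tau^2S_q}{20}+\frac{(\tau\varepsilon/20)^2}{\mathbb P(N=0)}\le\frac{\tau^2S_q}{19}\le\frac1{19m}.$$
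The path $W_0,\dots,W_{2m+1}$ depends on at most $4m$ of the $N_t$. By Pinsker's inequality, its two laws are within total variation $\sqrt{2/19}<1/3$.

• *Embedding.* Identify $\mathbb R$ with the first coordinate axis. Place $W_t$ at $Y_t(1+Y_{t+1}\sqrt\varepsilon)$ if $A_t=0$, and at $0$ otherwise. Assign disjoint small cubes near these locations to the finitely many hidden states, and draw $X_t$ uniformly from the cube of $W_t$.

The chain $X$ has transition densities and the same mixing coefficients as $W$. Its two path laws remain within total variation $1/3$. As the cubes shrink to their locations, $\mathcal P_\varepsilon$ and $\mathcal P_\varepsilon'$ converge in norm, so it suffices to separate the limits.

• *Separation.* Let $f_0:=\phi(1)-\phi(-1)$ and $\phi_{\rm ev}(x):=(\phi(x)+\phi(-x))/2$. Define $u,w$ by $\phi_{\rm ev}(1\pm\sqrt\varepsilon)=u\pm\sqrt\varepsilon\,w$. Since $f_0$ is odd, averaging over the signs gives $C_1^*f_0=y\sqrt\varepsilon\,w$, where
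$$y=\mathbb P(A_0=A_1=0)\,\frac{f_0(1+\sqrt\varepsilon)+f_0(1-\sqrt\varepsilon)}2\ge c.$$
On the invariant subspace of even functions,
$$C_0=(1-\pi)(u\otimes u+\varepsilon\,w\otimes w)+\pi\,\phi(0)\otimes\phi(0).$$
Set $f:=\mathcal P_\varepsilon^*f_0$ and $T:=({\rm id}+(1-\pi)u\otimes u/\varepsilon)^{-1}$. Two applications of the Sherman–Morrison formula yield
$$|f(0)|\ge\frac{y}{\sqrt\varepsilon}\cdot\frac{|\langle Tw,\phi(0)\rangle|}{(1+\pi/\varepsilon)(1+\|w\|^2)}.$$
As $\varepsilon\to0$, we have $u\to\phi_{\rm ev}(1)$ and $w\to\phi_{\rm ev}'(1)$. Also, $T$ tends to the projection onto $\phi_{\rm ev}(1)^\perp$, uniformly in $\pi\le\varepsilon$. From
$$\langle\phi_{\rm ev}(x),\phi_{\rm ev}(x')\rangle=e^{-(x^2+x'^2)/2}\cosh(xx'),$$
we obtain $\langle Tw,\phi(0)\rangle\to-e^{-1/2}\tanh1\ne0$. Hence $|f(0)|\ge c/\sqrt\varepsilon$ for $\varepsilon\le\varepsilon_0$.

The function $v(x):=e^{-|x|^2/2}\prod_\pm\big(1-x_1^2/(1\pm\sqrt\varepsilon)^2\big)$ has uniformly bounded $\mathcal H$-norm. It equals $1$ at the origin and vanishes at the other four locations. Testing $(C_0+\varepsilon)f=C_1^*f_0$ against $v$ gives $\pi f(0)+\varepsilon\langle f,v\rangle=0$. The same identity holds for $\pi'$ and $f':=\mathcal P_\varepsilon'^*f_0$. Subtracting,
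$$(\pi-\pi')|f(0)|\le(\pi'+\varepsilon\|v\|)\,\|f-f'\|\le K\varepsilon\,\|\mathcal P_\varepsilon-\mathcal P'_\varepsilon\|.$$
By (9) and (10), $\|\mathcal P_\varepsilon-\mathcal P_\varepsilon'\|\ge c\Psi$. Le Cam's two-point argument shows that, under one of the two laws, any estimator errs by half this distance with probability at least $(1-1/3)/2$. ∎

## C. Dictionaries Selected Along a Trajectory

Here Assumptions 2 and 3 hold, $D:=2n$, $\psi\in\{\psi_0,\psi_1\}$, and $Q\subset\mathbb R^D$ is a closed cube. Norms of features are Hilbert–Schmidt norms, and $|E|$ denotes Lebesgue measure.

The kernel $\langle\psi(z),\psi(z')\rangle$ is translation invariant. Its spectral measure $\Lambda_\psi$ satisfies $K_a^2:=\int e^{2a|\xi|}{\rm d}\Lambda_\psi<\infty$ for some $a>0$, and $\|\partial_v^d\psi\|^2=\int\langle\xi,v\rangle^{2d}{\rm d}\Lambda_\psi$. The Taylor polynomial $T_d$ of $\psi$ at $z_0$, of degree less than $d$, therefore satisfies
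$$\|\psi(z)-T_d(z)\|\le K_a\,(|z-z_0|/a)^d.\tag{11}$$
For the Gaussian kernel, $\Lambda_\psi$ is Gaussian with covariance at most $2I$. Every $a$ is then admissible, and
$$\|\psi(z)-T_d(z)\|\le(2|z-z_0|)^d/\sqrt{d!}.\tag{12}$$

Let $w_j(\psi):=\inf_{\dim V\le j}\sup_{z\in Q}{\rm dist}(\psi(z),V)$ be the Kolmogorov widths. Applying (11) on a fixed partition of $Q$ into cells of diameter at most $a/2$ gives, for large $j$,
$$w_j(\psi)\le\exp(-cj^{1/D}).\tag{13}$$
The polynomial $T_d$ has $\binom{d-1+D}{D}\sim d^D/D!$ coefficients, and $\psi_0$ depends on only $n$ variables. For the Gaussian kernel, (12) and Stirling's formula thus give, for large $j$,
$$w_j(\psi)\le e^{-(1-o(1))\Gamma(j)},\qquad w_j(\psi_0)\le\exp(-cj^{1/n}).\tag{14}$$

The first lemma is a form of the known propagation of smallness for analytic functions; see Apraiz et al. (2014). We include a proof because the exponent matters.

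**Lemma 1.** *For $0<u\le|Q|$, there are $A,K_0\ge1$ such that*
$$\big(\sup\nolimits_Q|f|\big)^A\le K_0\sup\nolimits_E|f|$$
*for all $f=\langle F,\psi(\cdot)\rangle$ with $\|F\|\le1$, and all measurable $E\subseteq Q$ with $|E|\ge u$. For the Gaussian kernel, any $A>1$ is admissible.*

*Proof.* We use the Remez inequality of Brudnyi & Ganzburg (1973). If $E$ occupies at least a fraction $v$ of a convex body $Q'\subset\mathbb R^D$, then polynomials of degree at most $d$ satisfy $\sup_{Q'}|p|\le M^d\sup_E|p|$, where $M:=4D/v$.

Suppose ${\rm diam}\,Q'\le a/\mu$ with $\mu>M$, and put $\tau:=\sup_E|f|\le1$. By (11), $\sup_{Q'}|f|\le M^d(\tau+2K_a\mu^{-d})$. Taking $d=\lceil\log(1/\tau)/\log\mu\rceil$, or $d\to\infty$ if $\tau=0$, gives
$$\sup\nolimits_{Q'}|f|\le K\tau^{1-\log M/\log\mu}.\tag{15}$$
For the Gaussian kernel, take $Q'=Q$ and $\mu$ as large as needed.

In general, take $v=3^{-D}u/|Q|$ and $\mu=M^2$. Divide $Q$ into $J^D$ equal cells whose concentric triples have diameter at most $a/\mu$. For some cell, $E$ occupies at least a fraction $v$ of its triple, so (15) gives $|f|\le K\tau^{1/2}$ on that triple. Repeat with the neighboring cells in the role of $E$. After $J$ rounds, $\sup_Q|f|\le K^2\tau^{2^{-J}}$. ∎

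Define
$$\omega(Q,u):=\sup_j\sup_E\mathbb P(Z_j\in E\cup Q^c),$$
where $E$ ranges over $\mathcal G_{j-1}$-measurable random sets with $|E|\le u$.

**Lemma 2.** *$\omega(Q,u)\to0$ as $u\downarrow0$ and $Q\uparrow\mathbb R^D$.*

*Proof.* Since $s\ge2$, given $\mathcal G_{j-1}$ the pair $Z_j$ has a density $\bar p(\cdot|X_{(j-1)s+1})$. For $|E|\le u$,
$$\int_E\bar p(z|x)\,{\rm d}z\le\sqrt u+g_u(x),\qquad g_u(x):=\int\bar p(z|x)\,\mathbb 1\{\bar p(z|x)>u^{-1/2}\}\,{\rm d}z.$$
The functions $g_u\le1$ decrease to zero pointwise. The laws of $X_t$ converge in total variation, so $\sup_t\mathbb E\,g_u(X_t)\to0$. The laws of $Z_j$ also converge, and are therefore tight. ∎

Fix $\lambda\in(0,1]$. For a finite set $J\subset\mathbb R^D$, define
$$\sigma_J(z)^2:=\min_{\alpha\in\mathbb R^J}\Big\{\big\|\psi(z)-\sum_{z'\in J}\alpha_{z'}\psi(z')\big\|^2+\lambda^2|\alpha|^2\Big\},\qquad\bar\sigma(J):=\sup_Q\sigma_J.\tag{16}$$
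The function $\sigma_J$ is at most $1$, decreases as $J$ grows, and dominates the distance from $\psi(z)$ to ${\rm span}\,\psi(J)$. The determinant comparison in the next proof is adapted from the analysis of weak greedy algorithms by DeVore et al. (2013).

**Lemma 3.** *Consider any rule whose decision to retain $Z_t$ is $\mathcal G_t$-measurable, and let $u,A,K_0$ be as in Lemma 1. There are nondecreasing random variables $B_t\ge0$ with $\mathbb EB_t\le t\,\omega(Q,u)$ and the following property. If the dictionary $\mathcal D$ after $t$ steps has at least $r+B_t$ elements, then for all $0\le j<r$,*
$$\bar\sigma(\mathcal D)\le\big(K_0\sqrt{r+1}\big)^{r/(r-j)}\max\{\lambda,w_j\}^{(r-j)/(Ar-j)}.$$

*Proof.* We have $\sigma_J(z)=\|M_J\psi(z)\|$ for the contraction
$$M_J:=\lambda\Big(\lambda^2+\sum_{z'\in J}\psi(z')\otimes\psi(z')\Big)^{-1/2}.$$
Let $z^*$ maximize $\sigma_J$ on $Q$, and put $F:=M_J^2\psi(z^*)/\bar\sigma(J)$. Then $\|F\|\le1$, and $f=\langle F,\psi\rangle$ satisfies $|f|\le\sigma_J$ and $f(z^*)=\bar\sigma(J)$. Applying Lemma 1 to compact subsets shows that
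$$E_J:=\{z\in Q:\sigma_J(z)<\bar\sigma(J)^A/K_0\}$$
has measure at most $u$.

Start with $J=\emptyset$. Call step $t$ *bad* if $Z_t\in E_J\cup Q^c$, and add $Z_t$ to $J$ if it is retained and the step is not bad. Before step $t$, the set $J$ is $\mathcal G_{t-1}$-measurable. The number $B_t$ of bad steps up to $t$ therefore has the stated mean.

Under the hypothesis, $J\subseteq\mathcal D$ has at least $r$ elements. Let $z_1,\dots,z_r$ be the first of them, with Gram matrix $G$. Write $J_i:=\{z_1,\dots,z_i\}$ and $\bar\sigma_i:=\bar\sigma(J_i)\ge w_i$. Successive Schur complements give
$$\det(G+\lambda^2I)=\prod_{i=0}^{r-1}\big(\lambda^2+\sigma_{J_i}(z_{i+1})^2\big)\ge K_0^{-2r}\prod_{i=0}^{r-1}\bar\sigma_i^{2A}.$$

Let $\bar\lambda:=\max\{\lambda,w_j\}$. If $\bar\sigma_r\le\bar\lambda$, the claim is immediate, so assume otherwise. The $(i+1)$-th largest eigenvalue of $G+\lambda^2I$ is at most $rw_i^2+\lambda^2$. This is at most $(r+1)\bar\sigma_i^2$ for $i<j$, and at most $(r+1)\bar\lambda^2$ for $i\ge j$. Comparing the two bounds on the determinant yields
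$$\bar\sigma_r^{Ar-j}\le\prod_{i<j}\bar\sigma_i^{A-1}\prod_{j\le i<r}\bar\sigma_i^{A}\le\big(K_0\sqrt{r+1}\big)^r\bar\lambda^{r-j}.$$
The claim follows because $\bar\sigma(\mathcal D)\le\bar\sigma_r$. ∎

## D. Proofs of Theorem 3 and Corollary 1

Since $\Lambda$ has a density and a finite second moment,
$$c\min\{1,|z-z'|^2\}\le1-|\kappa_\otimes(z,z')|\le K|z-z'|^2.$$
For small $h$, retained pairs are thus $ch$-separated, and each causes rejections only on a set of volume $O(h^D)$.

By Lemma 2, choose $Q,u$ with $\omega(Q,u)\le\delta/32$. Take $Q\supseteq\mathbb X^2$ in cases (a) and (b), and let $Q$ contain the unit ball in case (c). Put $t:=4\lfloor c_1h^{-D}\rfloor$, with $c_1\le1/4$ so small that $t$ retained pairs exclude a subset of $Q$ of volume at most $u$. Then $t\le m$, and each of the first $t$ pairs is rejected with probability at most $\omega(Q,u)$.

Consider the number of these rejections, and the variables $B_t$ for $\psi_0$ and $\psi_1$. By Markov's inequality, all three are at most $t/4$ with probability at least $1-\delta/2$. Apply Lemma 3 with $r=t/2$ and $j=t/4$. By (13) and (14), $w_j\le\lambda$ for the choice
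$$\lambda=e^{-c_2/h}\ \text{ in general},\qquad\lambda=e^{-c_2\log(1/h)/h}\ \text{ for the Gaussian kernel}.$$
For both feature maps, we obtain
$$\bar\sigma(\mathcal D_\gamma)\le K_0^2\,t\,\lambda^{1/(2A-1)}.\tag{17}$$
Together with (7), this proves (a) and (b).

For (c), the bound (17) gives $\bar\sigma(\mathcal D_\gamma)\le1/\sqrt{d!}$ with $d:=\lfloor c_3/h\rfloor$. Let $F\perp V_i$ have unit norm, and put $f:=\langle F,\psi_i\rangle$. Let $p$ be the Taylor polynomial of $f$ at $0$ of degree less than $d$. By (12), $|p|\le(1+2^d)/\sqrt{d!}$ on the unit ball.

Chebyshev's growth inequality on lines through the origin gives $|p(z)|\le(2R)^d\sup_{|z'|\le1}|p(z')|$ for $|z|\le R$ and $R\ge1$. Using (12) again, with $R:=\sqrt d/40$,
$$\sup_{|z|\le R}{\rm dist}(\psi_i(z),V_i)\le(8R)^d/\sqrt{d!}\le e^{-d}.$$
With probability at least $1-\delta/2$, the fraction of pairs outside this ball is at most $Ke^{-aR^2/2}/\delta$. Now (7) proves (c).

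Under the componentwise rule of Remark 1, each retained pair excludes a subset of $Q$ of volume $O((1-\gamma)^{n/2})$. This is $O(h^D)$ for $h=(1-\gamma)^{1/4}$, so the same proof applies. For bounded $\mathbb X$, separation of the $x$'s gives $O(h^{-D})$ retained pairs.

For Corollary 1, take $h=c\log\log m/\log m$ in case (b), and $h=c/\log m$ otherwise, with $c$ so small that $\eta\le1/(4m)$. For $\varepsilon\ge1/m$, we have $\eta\le\varepsilon/2$ and $\Psi\ge\varepsilon^{-3/2}/m$. Theorem 1 then gives the error bound.

Separation gives $|\mathcal D_\gamma|=O(h^{-D})$ for bounded $\mathbb X$. In case (c), all pairs lie within radius $K\sqrt{\log m}$ with probability at least $1-\delta$, which adds a factor $\log^nm$. ∎

## E. Proof of Theorem 4

Let $Q=[0,1]^D$, and in this appendix put $h:=\sqrt{2\log(1/\gamma)}\asymp\sqrt{1-\gamma}$. A pair is retained exactly when its distance from every retained pair is at least $h$. In particular, $|\mathcal D_\gamma|\le k_{\max}=O(h^{-D})$. Given $\mathcal G_{j-1}$, the density of $Z_j$ on $Q$ lies in $[L^{-2},L^2]$, so $\omega(Q,u)\le L^2u$.

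The dictionary is a dependent version of random sequential adsorption (Penrose, 2001). To obtain the exact constant, we show that almost all of it is acquired early.

**Lemma 4.** *For each $\alpha>0$ there is $T=T(n,L,\alpha)$ such that, for small $h$, the expected number of pairs retained after step $Th^{-D}$ is at most $\alpha h^{-D}$.*

*Proof.* Rescale space by $1/h$, so that the exclusion radius is $1$ and the conditional densities lie in $[L^{-2}h^D,L^2h^D]$. Tile space by closed cubic cells with a common side length in $[1,2]$. For a cell $B$, let $B^+$ be its closed $3$-neighborhood. Let $N$ bound the cardinality of a $1$-separated subset of $B^+$.

For a finite set $S$, put $g(S):=\max_{z\in B}{\rm dist}(z,S)$, with $g(\emptyset)=\infty$. Choose the side length so that $\{(z_1,\dots,z_l):g=1\}$ is Lebesgue null for each $l\le N$. This is possible because, after scaling to a unit cell, different side lengths correspond to disjoint level sets of one function. Only countably many such sets can have positive measure.

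Cells for which $B^+$ is not inside the domain contain $O(h^{1-D})$ retained pairs in total. Fix any other cell, and let $S_t$ be the retained pairs in $B^+$ after $t$ steps. A pair can be retained in $B$ after step $t$ only if $g(S_t)\ge1$.

Fix $\alpha'>0$ and $T_0:=1$. Given $T_i$, let $t_i:=\lfloor T_ih^{-D}\rfloor$. A union bound over tuples of sample indices gives
$$\mathbb P\big(1\le g(S_{t_i})<1+\nu\big)\le\sum_{l=1}^N(L^2T_i)^l\,\big|\{(z_1,\dots,z_l)\in(B^+)^l:1\le g<1+\nu\}\big|.$$
Choose $\nu\in(0,1)$, independently of $h$, so that the right side is at most $\alpha'$.

If $g(S_{t_i})\ge1+\nu$, some ball of radius $\nu$ centered in $B$ is at distance at least $1$ from all retained pairs. Choose $T_{i+1}$, again independently of $h$, so that a sample hits this ball during $(t_i,t_{i+1}]$ with conditional probability at least $1-\alpha'$. That sample is either retained, or rejected because of a pair in $B^+$ retained after $t_i$. In both cases $|S_{t_{i+1}}|>|S_{t_i}|$.

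Such an increase cannot occur for every $i=0,\dots,N$. The probability of a retention in $B$ after $t_{N+1}$ is therefore at most $2(N+1)\alpha'$. There are at most $h^{-D}$ such cells, each holding at most $N$ pairs. Taking $\alpha'$ small completes the proof. ∎

• *Proof of (a).* As in Appendix D, with probability at least $1-\delta/4$, at least $c_0h^{-D}$ of the first $(1-\gamma)^{-n}$ pairs are retained. Here $c_0=c_0(n,L,\delta)$.

Fix $\vartheta\in(0,1/8)$, $A:=1+\vartheta^2$ and $\lambda:=\exp(-h^{-3})$. By Lemma 4, choose $T$ so that at most $\vartheta c_0h^{-D}$ pairs are retained after $t:=\lfloor Th^{-D}\rfloor$, with probability at least $1-\delta/4$. Then choose $u$, independently of $h$, so that $B_t\le\vartheta c_0h^{-D}$ for both feature maps with probability at least $1-\delta/2$.

On these events, take any $m\ge(1-\gamma)^{-n}$ and put $k:=|\mathcal D_\gamma|\asymp h^{-D}$. Lemma 3 applies at step $\min\{m,t\}$, with $r=\lfloor(1-2\vartheta)k\rfloor$ and $j=\lfloor(1-\vartheta)r\rfloor$. Since $(Ar-j)/(r-j)\le1+\vartheta$,
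$$\bar\sigma(\mathcal D_\gamma)\le\big(K_0\sqrt{k+1}\big)^{1/\vartheta}\max\{\lambda,w_j\}^{1/(1+\vartheta)}.$$
By (14), as $h\to0$,
$$\log\frac1{\bar\sigma(\mathcal D_\gamma)}\ge(1-o(1))\frac{(1-3\vartheta)^{1/D}}{1+\vartheta}\,\Gamma(k).$$
For small $\vartheta$, (7) and (5) give (a). On the same events, (14) also gives
$$\sup_{z\in Q}{\rm dist}(\psi_0(z),V_0)\le\exp(-ch^{-2}).\tag{18}$$

• *A family of systems.* For a multi-index $\alpha\neq0$, let $f_\alpha(x):=e^{-|x|^2/2}(x^\alpha-\mu_\alpha)$, where $\mu_\alpha$ makes the integral over $[0,1]^n$ vanish. Define
$$U_d:={\rm span}\{f_\alpha(x)f_{\alpha'}(x^+):\alpha,\alpha'\ne0,\ |\alpha|+|\alpha'|\le d\}.$$
Its dimension is $N_d=\binom{d+D}{D}-2\binom{d+n}{n}+1\sim d^D/D!$.

Each $F\in U_d$ has the form $e^{-|z|^2/2}\sum_{|\alpha|\le d}p_\alpha z^\alpha$. We identify it with the operator satisfying $F(z)=\langle F,\psi_1(z)\rangle_{\rm HS}$. That operator has rank at most $\binom{d+n}n$, and $\|F\|_{\rm HS}^2=\sum\alpha!\,p_\alpha^2$ (Steinwart et al., 2006).

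Write $\|\cdot\|_2$ for the $L^2(Q)$ norm. Expansion in Legendre polynomials, whose coefficients grow at most exponentially, gives $\sum|p_\alpha|\le K^d\|F\|_2$. Bounding the nuclear norm through the rank, we find $K_1=K_1(n)\ge1$ such that
$$\sup_Q|F|\le K_1^d\|F\|_2,\qquad|\langle F,W\rangle_{\rm HS}|\le K_1^d\sqrt{d!}\,\|F\|_2\,\|W\|\tag{19}$$
for every Hilbert–Schmidt operator $W$.

Let $d(k)$ be the least $d$ with $N_d>k$, so that $\log\sqrt{d(k)!}\sim\Gamma(k)$. Any $k$-dimensional subspace is orthogonal to a nonzero $F\in U_{d(k)}$. Thus (19) implies $w_k(\psi_1)\ge e^{-(1+o(1))\Gamma(k)}$, as stated in Section 5.

For $g\in U_d$ with $\sup_Q|g|\le1/2$, the density $p(x^+|x)=1+g(x,x^+)$ defines a chain in $\mathcal M_2$. Its stationary law is uniform, and we start it from that law. The operator $C_0$ does not depend on $g$, while
$$\langle F,C_1\rangle_{\rm HS}=\int_QFg\qquad(F\in U_d).\tag{20}$$

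• *Proof of (b).* Let $d_*:=d(k_{\max})=O(1/h)$. Draw $g$ uniformly from the $L^2$-ball of radius $r_*:=(2K_1)^{-d_*}$ in $U_{d_*}$, so that $\sup_Q|g|\le2^{-d_*}$.

We first show that the terminal dictionary is nearly independent of $g$. Condition on the past at time zero or at a retention time, and let $O\subseteq Q$ be the set of points that would be retained. If $|O|=0$, the dictionary is almost surely final. Otherwise, the next retained pair has a density on $O$ within a factor $1+O(2^{-d_*})$ of the uniform density. This is because every conditional density of every $Z_j$ lies between $(1-2^{-d_*})^2$ and $(1+2^{-d_*})^2$. Coupling the retentions one at a time shows that the terminal dictionaries under $g$ and under $0$ are within total variation $O(k_{\max}2^{-d_*})=o(1)$.

As a measurable function of the terminal dictionary, select $F\in U_{d(k_\infty)}$ that vanishes on it and has $\|F\|_2=1$. A one-dimensional marginal of the uniform law on the unit ball of $\mathbb R^N$ has density at most $\sqrt N$. If the dictionary were independent of $g$, we would therefore have
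$$\mathbb P\Big(\Big|\int_QFg\Big|<2^{-d_*}r_*\Big)\le2\sqrt{N_{d_*}}\,2^{-d_*}=o(1).$$
By the coupling, this probability is $o(1)$ under the true joint law as well. By averaging, it is $o(1)$ for some fixed $g$.

Fix that $g$, and intersect the complementary event with the events of part (a), taken with $\delta/2$. Then $d(k_\infty)\asymp d_*$. Since $F\perp V_1$ and $\widehat C_1\in V_1$, (19) and (20) give, for every $m$,
$$\|\widehat C_1-C_1\|\ge\frac{K^{-d_*}}{\sqrt{d(k_\infty)!}}=e^{-(1+o(1))\Gamma(k_\infty)}.\tag{21}$$

The ergodic theorem gives $\widetilde C_i\to C_i$ almost surely. Since the dictionary is eventually constant, each $\widehat C_i$ converges. By (18), $\lim_m\|\widehat C_0-C_0\|\le\exp(-ch^{-2})<\varepsilon/2$, so $\widehat{\mathcal P}_\varepsilon$ converges too. Finally, (6) and $\|\widehat C_0\|\le1$ give
$$\|\widehat C_1-C_1\|\le2\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|+\varepsilon^{-1/2}\|\widehat C_0-C_0\|.$$
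Because $\Gamma(k_\infty)=O(h^{-1}\log(1/h))$, the limit of the last term is negligible relative to (21). This proves (b). ∎

## F. Proof of Theorem 5

• *Lower bound.* We use a volume argument of the kind applied to the Gaussian RKHS by Kühn (2011). Let $d$ be the largest integer with $10K_1^{2d}\sqrt{d!}\le\zeta^{-1/2}$. Then $d\asymp\log(1/\zeta)/\log\log(1/\zeta)$.

Every $g$ in the $L^2$-ball of radius $K_1^{-d}/2$ in $U_d$ defines a chain in $\mathcal M_2$. Two such chains satisfy $C_1^g-C_1^{g'}=(\mathcal P_\varepsilon^g-\mathcal P_\varepsilon^{g'})(C_0+\varepsilon)$. Taking $F=g-g'$ in (19) and (20) gives
$$\|g-g'\|_2\le2K_1^d\sqrt{d!}\,\|\mathcal P_\varepsilon^g-\mathcal P_\varepsilon^{g'}\|.$$
By volume comparison, the ball contains at least $\zeta^{-N_d/2}$ points at mutual distance at least $5K_1^d\sqrt{d!}\,\zeta$. Their operators are more than $2\zeta$ apart, so each requires a different output. Hence $M(\zeta)\ge\frac12N_d\log_2(1/\zeta)$.

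• *Upper bound.* On $\mathcal M_L$, Doeblin's condition gives $\beta(k)\le(1-1/L)^k$. Apply Theorem 1 with $\delta=1/4$, bounding (4) by the choice $q=\lceil\sqrt m\rceil$. The sampling error is at most $\zeta/2$ for some $m\asymp\zeta^{-2}$.

The constants in (17) are uniform over $\mathcal M_L$, since $\omega(Q,u)\le L^2u$. Take $h=c\log\log m/\log m$ with $c$ small. Then $\lambda\ge m^{-K}$, and with probability at least $3/4$, $\bar\sigma(\mathcal D_\gamma)\le1/(4m)$ for both feature maps.

Average the minimizers in (16) over $Z_1,\dots,Z_m$. The resulting weights have Euclidean norm at most $1/\lambda\le m^K$, and represent $\widetilde C_i$ to within $1/(4m)$. The maps $\psi_i$ are Lipschitz, so rounding each weight and coordinate to $O(\log m)$ bits adds at most $1/(4m)$.

The proof of (5) applies to these rounded operators and bounds the additional error by $3\varepsilon^{-3/2}/(2m)\le\zeta/2$ for small $\zeta$. The output is described by $O(h^{-2n}\log m)$ bits, which is the claimed order. ∎
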